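# A Direct NP-Completeness Proof for Operator Mapping in In-Network Stream Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An in-network stream processing application is a tree of operators that read data objects from servers, and an object may be replicated on several servers. Benoit, Casanova, Rehn-Sonigo and Robert showed that it is NP-complete to decide whether a given number of processors can sustain a given throughput, even for a homogeneous left-deep tree without communication costs on a homogeneous platform. Their proof rests on the strong NP-completeness of 3-Partition.

We prove the same theorem by one short reduction from Exact Cover by 3-Sets. The reduction describes the sets through the placement of replicas, so it needs no numerical encoding and no strong NP-completeness result. It also shows that, with up to four copies of each object, the problem remains NP-complete when each processor can run only four operators and each object is read by at most four operators.

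**Keywords:** stream processing, operator mapping, replication, NP-completeness, exact cover.

## 1 Introduction

We study applications that repeatedly evaluate a tree of operators on changing data, such as continuous database queries. The data reside on servers and the operators run on processors. Operators placed on the same processor can share a download, but they must also share its computing power. The operator-mapping problem asks how few processors suffice to deliver results at a prescribed rate.

Benoit, Casanova, Rehn-Sonigo and Robert [1] formalized this problem and proved that its most uniform version is already NP-complete. Their later work [2] refers to the same proof, and we know of no other. It is a reduction from 3-Partition in which an integer $a$ becomes an object read by $a$ operators. The integers are thus written in unary, so the argument needs 3-Partition to be *strongly* NP-complete. With the standard proof of that fact [3, Section 4.2.2], the complete route is

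$$\text{3-Dimensional Matching}\to\text{4-Partition}\to\text{3-Partition}\to\text{operator mapping}.$$

Most of the work lies in the first two steps. The first encodes triples in the digits of polynomially bounded integers, and the second simulates groups of four integers by groups of three. Starting from Bin Packing saves the second step, but an encoding by integers is still needed to prove that problem strongly NP-hard.

Our observation is that the model can describe a family of triples directly. An element becomes a server that can sustain one download, and a triple becomes an object stored on the servers of its elements and on one private server. Objects that use all of their servers must then come from disjoint triples. It remains to force enough objects to do so, which a simple padding achieves.

The ingredients have precedents. Servers of unit capacity and a tight count of downloads both appear in [1]. Epstein and van Stee [4] combine padding items with a similar count in a hardness proof for packing splittable items. Viewing exact cover as an all-or-nothing choice of incident edges is classical for general factors of graphs [5, 6]. Fuerst, Pacut and Schmid [7] derive hardness from the choice of replicas in a different model, that of virtual network embedding.

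This paper makes two contributions:

- it replaces the three reductions above by a single one, about as long as the last of them alone;
- it shows, by the same reduction, that when up to four copies of an object are allowed, the theorem holds with all speeds, bandwidths and object multiplicities at most 4.

Section 2 recalls the model and Section 3 states the two decision problems. The proof is in Section 4, and Section 5 concludes.

## 2 Models

We use the model of [1], specialized to the homogeneous case that the theorem concerns.

### 2.1 Application model

The application is a left-deep tree whose internal nodes form the set $\mathcal N$ of *operators*. The operators therefore lie on a path. Each has one leaf child, except that the lowest may have two. Every leaf is labeled by a basic *object* $o_k$, and labels may repeat. We say that an operator *reads* the objects labeling its leaf children.

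One evaluation of any operator takes $w$ operations. One download of any object consumes bandwidth $rate$. Passing results between operators is free.

### 2.2 Platform model

Each *server* $S_l$ holds a given set of objects and has a network card of bandwidth $Bs$. As in [1, Sections 1 and 2.3], several servers may hold the same object. Each *processor* $P_u$ has speed $s$ and a network card of bandwidth $Bp$. Every server is joined to every processor by a link of bandwidth $bs$. Links between processors carry no load here, so we omit them.

### 2.3 Mapping Model and Constraints

A *mapping* assigns each operator to one processor. We write $\bar a(u)$ for the set of operators on $P_u$. For each object $o_k$ read by some operator of $\bar a(u)$, the mapping also selects one server $S_l$ holding $o_k$, from which $P_u$ downloads it. These pairs $(k,l)$ form the set $download(u)$.

Let $d_{u,l}$ be the number of objects that $P_u$ downloads from $S_l$. The mapping *achieves throughput* $K$ if, for all $u$ and $l$,

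$$K\,w\,|\bar a(u)|\le s, \tag{1}$$

$$rate\cdot |download(u)|\le Bp, \tag{2}$$

$$rate\cdot\textstyle\sum_{v} d_{v,l}\le Bs, \tag{3}$$

$$rate\cdot d_{u,l}\le bs. \tag{4}$$

## 3 Problem Definitions

We keep the name used in [1] for the mapping problem.

**Definition 1 (C-LDT-Hom-Dec).** The input consists of an application and a platform as in Section 2, with rational parameters, a rational throughput $K$ and an integer $N$. The question is whether some mapping onto at most $N$ processors achieves throughput $K$.

**Definition 2 (Exact Cover by 3-Sets, X3C).** The input consists of a set $X$ of $3q$ elements and a family $\mathcal T$ of $m$ three-element subsets of $X$, called *triples*. The question is whether $\mathcal T$ contains $q$ pairwise disjoint triples.

X3C is NP-complete [3, problem SP2], as it contains Karp's 3-Dimensional Matching [8] as a special case. This is the only outside result used to prove the theorem.

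## 4 Complexity

**Theorem 1.** *C-LDT-Hom-Dec is NP-complete. It remains so when*

$$K=w=rate=Bs=bs=1,\qquad Bp=2,\qquad s=4,$$

*and every object is read by at most four operators and held by at most four servers.*

**Proof.** A mapping uses at most $|\mathcal N|$ processors and at most one download per leaf. It can be written down and tested against (1)–(4) in polynomial time, so the problem is in NP.

For hardness, fix the parameters as in the statement. Then (4) follows from (3), and the constraints say exactly this: *a processor runs at most four operators and downloads at most two objects, and a server provides at most one download.*

From an instance $(X,\mathcal T)$ of X3C, construct the following instance with $N=m+3q$.

- There are $N$ *main servers*: a server $S_T$ for each $T\in\mathcal T$, and a server $S_x$ for each $x\in X$.
- Each triple $T=\{x,y,z\}$ gives a *triple object* $o_T$. It is read by four operators and held by the four servers $S_T,S_x,S_y,S_z$.
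- There are $4q$ further objects, called *fillers*. Each is read by three operators and held by a single additional server of its own.
- Each operator reads one object. The $4m+12q=4N$ operators are arranged in a left-deep tree in any order.

The construction takes polynomial time. We show that $\mathcal T$ contains $q$ disjoint triples if and only if there is a feasible mapping onto at most $N$ processors.

*From disjoint triples to a mapping.* Let $\mathcal C\subseteq\mathcal T$ consist of $q$ disjoint triples. For each $T\notin\mathcal C$, place the four operators reading $o_T$ on one processor, which downloads $o_T$ from $S_T$. The triples of $\mathcal C$ account for $4q$ operators. Pair these with the $4q$ fillers, and place each on a new processor together with the three operators of its filler. Each filler is downloaded from its own server. For $T\in\mathcal C$, the four processors that need $o_T$ download it from its four servers, one from each.

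This uses $(m-q)+4q=N$ processors, each with four operators and at most two downloads. Since the triples of $\mathcal C$ are disjoint, no server is used twice.

*From a mapping to disjoint triples.* There are $4N$ operators, so a feasible mapping has exactly four on each of $N$ processors. A filler can be downloaded only once, so its three operators share a processor, and two fillers do not fit together. Hence $4q$ processors carry a filler and exactly one other operator, and the remaining $m-q$ processors carry no filler.

In particular, all $N$ processors need a triple object. The main servers provide at most $N$ downloads in total, so each processor downloads exactly one triple object. The $m-q$ processors without a filler therefore miss at least $q$ of the $m$ triple objects.

If $o_T$ is missed, its four operators lie on four different processors with fillers. Thus all four servers holding $o_T$ are used to download it, including $S_x$ for each $x\in T$. No server is used twice, so the triples of the missed objects are pairwise disjoint, and there are at least $q$ of them. ∎

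The only unbounded number in these instances is $N=|\mathcal N|/4$, so the NP-completeness holds in the strong sense.

Our instances use replication, which the problem allows but the instances of [1] do not need. For that subcase, the construction of [1] can be restated briefly if one grants the strong NP-completeness of Bin Packing [3, problem SR1]. Given item sizes $a_1,\dots,a_n$ in unary and a bin capacity $R$, let $o_i$ be read by $a_i$ operators and held only by a server of its own. Take $K=w=rate=Bs=bs=1$, $Bp=n$ and $s=R$. The operators of each object must stay together, so feasible mappings onto $N$ processors are exactly packings into $N$ bins.

That restatement leaves all the difficulty in the cited result, and Theorem 1 does not use it. Nor does it give the constant bounds of Theorem 1. For fixed $R$ there are only constantly many ways to fill a bin, and trying all their multiplicities solves Bin Packing in polynomial time.

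## 5 Conclusion

We have reproved the NP-completeness theorem of [1] with one reduction from exact cover, checked by counting operators and downloads. The proof shows that the choice among replicas already makes operator mapping hard, even when processors are small and no object is widely shared. A natural next question is the complexity of the problem when a processor can run only two or three operators.
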